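# Knowing How without Talking: A Trichotomy for Finite One-Step Coordination Tasks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Members of a coalition who cannot pool their information must each act on what they see. Fix a one-step task with finitely many agents, choices, and situations. The article asks when the coalition's know-how is equivalent, in all epistemic models, to a statement about what the agents know. The main result is a decidable trichotomy. In the first case, know-how is definable in epistemic PDL, the extension of common knowledge logic by regular expressions, and one knowledge-based program wins whenever winning is possible. In the second case, it is definable with fixed points but not in epistemic PDL, and checking it is P-complete. In the third case, it is not determined by the model up to bisimulation.

## 1 Introduction

Two generals, $a$ and $b$, watch a fortress from different hills. Each must attack (1) or wait (0). Which pairs of choices succeed depends on the state of the fortress, and each general sees only a part of it. If they could compare their observations, they might find a pair that succeeds in every state that neither can exclude. This is the know-how modality $\mathsf H_C$ of Naumov and Tao [24]. But the generals cannot talk. They need a *protocol*, which assigns a choice to each possible observation of each general. We call an epistemic model *winnable* if some protocol succeeds in all of its states.

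Naumov and Tao observe that the appropriate form of group knowledge depends on the context. They axiomatize the distributed form and leave common knowledge open. This article determines which contexts are governed by common knowledge and its regular variants. Four tasks illustrate the possibilities.

### 1.1 Agreement

In task $T_1$, each state is in one of three situations. In situation $go$ the only winning profile is $11$. In $stay$ it is $00$. In $agree$ both $00$ and $11$ win. A model is winnable exactly when
$$go\to \mathsf C\,\neg stay$$
holds in all states, where $\mathsf C$ is common knowledge. Thus, for this task, knowing how reduces to knowing that.

### 1.2 One-Way Obligations

Task $T_2$ adds a situation $back$ with winning profiles $00$, $01$, and $11$: if $a$ attacks, then $b$ must back her up. The obligation to attack now spreads only along certain paths, and the condition for winning becomes
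$$go\to[(a\cup(b;\neg back?))^*]\,\neg stay .$$
This is a formula of *epistemic PDL* [7], in which indistinguishability relations are combined by regular expressions with tests. Common knowledge is the special case $[(a\cup b)^*]$.

### 1.3 Joint Obligations

Task $T_3$ has three agents. It has the three-agent versions of $go$, $stay$, and $agree$, and one more situation in which every profile except $110$ wins. In the latter, agent $c$ must attack if both $a$ and $b$ do. The obligations can still be computed as a fixed point. We show that no formula of epistemic PDL describes the winnable models.

### 1.4 Disagreement

Task $T_4$ has two agents, situation $agree$, and a situation $differ$ in which $01$ and $10$ win. Take one state of each kind and let neither agent distinguish them. This model is not winnable. Next take a cycle of four states in which the situations alternate and the links belong alternately to $a$ and $b$. This model is winnable. Yet the two models are bisimilar.

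### 1.5 The Trichotomy

We prove that every finite one-step task behaves like $T_2$, like $T_3$, or like $T_4$, and we give two finite tests that tell which. The hard part is to show that joint obligations, possibly in an encoded form, are the *only* reason why fixed points can be needed beyond epistemic PDL. When they are absent, every unwinnable model of a bisimulation-invariant task has a refutation in the shape of a tree of bounded pathwidth.

### 1.6 Literature Review

Uniform strategies that are commonly known to succeed were studied by Jamroga and van der Hoek [18]. Halpern and Moses tied simultaneous action to common knowledge [16]. Ben-Zvi and Moses [6] and Moses [23] found epistemic conditions for further patterns of coordination. Van Ditmarsch et al. used a bisimulation to show that epistemic logic cannot explain the unsolvability of a task similar to $T_4$ [13]. These works analyze particular tasks or families of tasks.

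Winnability is a constraint satisfaction problem. Our first test, width one, and its equivalence with refutability by trees are due to Feder and Vardi [14] and Dalmau and Pearson [12]. Dalmau introduced refutations of bounded pathwidth [10]. Larose and Tesson identified Horn clauses and linear equations as obstacles to such refutations and conjectured that there are no others [20]. Such refutations were constructed for templates with a majority operation by Dalmau and Krokhin [11], and with a near-unanimity operation by Barto, Kozik, and Willard [4]. They may contain cycles, which epistemic formulae cannot detect.

The closest work is by Carvalho, Dalmau, and Krokhin. They introduced refutation by *trees* of bounded pathwidth and characterized it by infinite families of operations with an unspecified number of layers [8]. They also established it for width-one templates with a majority operation [9]. Theorem 1 below gives an exact finite criterion and identifies this class with definability in epistemic PDL, negation included. Lutz and Sabellek proved a related NL/P dichotomy for the description logic $\mathcal{EL}$, in which information travels along an edge in one direction only [22].

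### 1.7 Outline

Section 2 gives the syntax and semantics, and Section 3 states the results. Section 4 connects definability with knowledge-based programs. Section 5 replaces formulae with a combinatorial procedure. Sections 6 and 7 prove that the two tests are necessary and sufficient. Section 8 treats the tasks that fail a test, and Section 9 concludes. The key steps are in Sections 7.3 and 7.5.

## 2 Syntax and Semantics

Fix a finite set $\mathcal A$ of at least two agents. This is the coalition whose know-how we study.

**Definition 1.** A *task* consists of

1. a finite nonempty set $V_a$ of choices for each $a\in\mathcal A$,
2. a finite set $P$ of situations,
3. a set $R_p\subseteq\prod_a V_a$ of winning profiles for each $p\in P$.

We regard the sets $V_a$ as disjoint and assume that each choice occurs in some winning profile.

**Definition 2.** A *model* is a tuple $(W,\{\sim_a\}_{a\in\mathcal A},\ell)$, where each $\sim_a$ is an equivalence relation on the set $W$ of states and $\ell:W\to P$. A *view* of agent $a$ is a class $[w]_a$ of $\sim_a$, tagged with its owner $a$.

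A *protocol* $h$ assigns to each view a choice of its owner. It *wins* if $(h([w]_a))_{a\in\mathcal A}\in R_{\ell(w)}$ for every $w\in W$. A model is *winnable* if it has a winning protocol.

An epistemic transition system of [24] with a finite domain of choices yields such a model for any coalition $\mathcal A$ and any goal. The situation of a state is the set of profiles of the coalition that force the goal there, whatever the other agents do.

A *homomorphism* of models is a map of states that preserves $\ell$ and each $\sim_a$. Winning protocols pull back along homomorphisms.

**Definition 3.** Formulae and expressions of epistemic PDL are given by the grammar
$$\varphi::=p\mid\neg\varphi\mid\varphi\wedge\varphi\mid[\pi]\varphi,\qquad \pi::=a\mid\varphi?\mid\pi;\pi\mid\pi\cup\pi\mid\pi^*,$$
where $p\in P$ and $a\in\mathcal A$.

We have $w\Vdash p$ if $\ell(w)=p$. Expression $a$ denotes $\sim_a$, and $\varphi?$ denotes the identity relation on the states that satisfy $\varphi$. The other constructs denote composition, union, and reflexive transitive closure. Finally, $w\Vdash[\pi]\varphi$ if $\varphi$ holds in all $\pi$-successors of $w$.

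We write $\mathsf K_a$ for $[a]$, and $M\Vdash\varphi$ if $\varphi$ holds in all states of $M$. The *depth* of a formula is the nesting depth of its boxes, including the boxes inside tests.

**Definition 4.** A task is *definable* if there is a formula $\varphi$ such that every model $M$ is winnable iff $M\Vdash\varphi$.

In this case $\mathsf C\varphi$ holds in a state exactly when the common knowledge component of that state is winnable.

**Definition 5.** A *knowledge-based program* for a task is a family of formulae $\psi_v$, one for each choice $v$, such that in every winnable model

1. for each state and each agent $a$, exactly one $v\in V_a$ satisfies $\mathsf K_a\psi_v$ in that state,
2. the protocol that makes these choices wins.

## 3 Two Tests

An $n$-ary *polymorphism* of a task is a family of maps $V_a^n\to V_a$ that, applied agent by agent to any $n$ profiles in any $R_p$, returns a profile in $R_p$. A task is a *core* if all its unary polymorphisms are bijections. Their inverses are then powers of them, and so are polymorphisms too.

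If a task has a non-bijective unary polymorphism, then restricting the choices to its image does not change which models are winnable. Repeating this step computes a core. Thus it suffices to classify cores.

By an *operation* we mean a polymorphism $t$ such that $t(\alpha,\dots,\alpha)=\alpha$ for all choices $\alpha$. Operations include the projections and are closed under composition.

**Definition 6.** A task has *width one* if there are maps $f_a$ from the nonempty subsets of $V_a$ to $V_a$ such that $(f_a(pr_a Q))_{a\in\mathcal A}\in R_p$ for each $p\in P$ and each nonempty $Q\subseteq R_p$.

**Definition 7.** Let $\Gamma$ be the least set of binary operations of a core such that

1. the first projection $(\alpha,\beta)\mapsto\alpha$ is in $\Gamma$,
2. for each ternary operation $t$, if $t(\alpha,\beta,\alpha)$ and $t(\alpha,\alpha,\beta)$ are in $\Gamma$, then so is $t(\alpha,\beta,\beta)$.

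The core is *Horn-free* if $\Gamma$ contains the second projection.

Both properties can be checked by a finite search. Tasks $T_1$, $T_2$, and $T_3$ have width one, with $f_a=\min$. Task $T_4$ does not. Tasks $T_1$ and $T_2$ are Horn-free, as one sees by taking $t$ to be majority. In $T_3$, equalities $t(1,0,1)=t(1,1,0)=1$ imply $t(1,0,0)=1$. Hence every member of $\Gamma$ maps $(1,0)$ to $1$, and $T_3$ is not Horn-free.

**Theorem 1.** *For a core task, the following are equivalent:*

1. *it is definable,*
2. *it is definable over the class of finite models,*
3. *it has a knowledge-based program,*
4. *it has width one and is Horn-free.*

**Theorem 2.** *Every task satisfies exactly one of the following, and it is decidable which.*

1. *It is definable, and winnability of its finite models is in NL.*
2. *It is not definable, but it becomes definable if the epistemic $\mu$-calculus is allowed in Definition 4. Winnability of its finite models is P-complete.*
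3. *There are two finite models, exactly one of them winnable, and a bisimulation between them that covers all states of both.*

## 4 Programs and Distributed Knowledge

**Lemma 1.** *Conditions 1, 2, and 3 of Theorem 1 are equivalent.*

*Proof.* Given a program, the task is defined by the formula
$$\bigvee_{p\in P}\ \bigvee_{s\in R_p}\Big(p\wedge\bigwedge_a\big(\mathsf K_a\psi_{s_a}\wedge\bigwedge_{v\in V_a\setminus\{s_a\}}\neg\mathsf K_a\psi_v\big)\Big).$$
Thus 3 implies 1. Clearly, 1 implies 2.

Suppose that $\varphi$ defines the task over finite models. Let $\Sigma$ be the Fischer–Ladner closure of $\{\varphi\}\cup P$. The *type* of a state is the set of formulae of $\Sigma$ true in it. For a model $M$, let $M/\Sigma$ be the finite model whose states are the types realized in $M$. Two types are related by $\sim_a$ if they contain the same formulae of the form $[a]\psi$. The quotient map is a homomorphism, and by the filtration lemma for PDL it preserves the truth values of the formulae in $\Sigma$ [15].

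Let $M$ have a winning protocol. Refine the quotient by also recording the profile played in each state, and by requiring $\sim_a$-related states to record the same choice of $a$. This is again a filtration, and it is finite and winnable. Hence $M\Vdash\varphi$.

Now let $M$ be a disjoint union of winnable models that realizes every type realized in any winnable model. Then $M/\Sigma\Vdash\varphi$, so $M/\Sigma$ has a winning protocol $h$. Each view of $a$ in $M/\Sigma$ is described by a conjunction of formulae $[a]\psi$ and their negations. Such a conjunction is known to $a$ whenever it is true. Let $\psi_v$ be the disjunction of the descriptions of the views to which $h$ assigns $v$. In any winnable model, these formulae describe the pullback of $h$ along the type map, which is a winning protocol. ⊠

The next lemma shows that distributed knowledge does not change Theorem 1. The same then holds for the modalities $\mathsf S_C$ and $\mathsf H_C$ of [24] applied to the goal, for nonempty $C\subseteq\mathcal A$. Indeed, both are finite disjunctions of formulae built from situations and distributed knowledge.

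**Lemma 2.** *The same tasks are definable if the relations $\bigcap_{a\in C}\sim_a$, for nonempty $C\subseteq\mathcal A$, are allowed as atomic expressions.*

*Proof.* Call a model *thin* if distinct states share at most one view. Let $\varphi$ define the task in the larger language. Obtain $\varphi'$ by replacing each atomic expression for two or more agents with $\top?$. Then $\varphi$ and $\varphi'$ agree on thin models.

Given $M$, start with a disjoint union of one-state copies of its states. If $M$ is not winnable, add a thin unwinnable model with a homomorphism to $M$. Such a model exists for two reasons. By compactness, $M$ has a finite unwinnable submodel. By [14, Theorem 5], every finite unsatisfiable instance of a finite template receives a homomorphism from unsatisfiable instances of arbitrarily large girth.

Now attach to each view fresh copies of all states in its image, with all their other views fresh, and repeat this $\omega$ times. The result $M'$ is thin, is winnable iff $M$ is, and maps onto $M$ by a bounded morphism. Therefore $M\Vdash\varphi'$ iff $M'\Vdash\varphi$ iff $M$ is winnable. ⊠

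## 5 Sweeps

A *walk* in a model is a sequence $x_0,w_1,x_1,\dots,w_n,x_n$, with $n\ge1$, in which $x_{i-1}$ and $x_i$ are views that contain state $w_i$. All repetitions are allowed, including $x_{i-1}=x_i$.

Let $D$ assign a set of choices to each view. A *$D$-labeling* of the walk is a sequence of profiles $s^i\in R_{\ell(w_i)}$ such that $s^i_a\in D([w_i]_a)$ for each $a$, and $s^i$ and $s^{i+1}$ agree on the owner of $x_i$. It *starts with* the choice that $s^1$ gives to the owner of $x_0$.

**Definition 8.** For a view $x$ of agent $a$, let $D_0(x)=V_a$. Let $D_{j+1}(x)$ be the set of all $v\in D_j(x)$ such that every walk from $x$ has a $D_j$-labeling that starts with $v$. A task is *sweepable* if there is $k$ such that every model in which all sets $D_k(x)$ are nonempty is winnable.

Each sweep is a form of linear arc consistency; compare [8, 19]. Note that $h(x)\in D_j(x)$ for every winning protocol $h$.

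### 5.1 From Sweeps to Formulae

**Lemma 3.** *Every sweepable task is definable.*

*Proof.* For $v\in V_a$, we construct a formula $\delta^j_v$ that holds in $w$ iff $v\in D_j([w]_a)$. Let $\delta^0_v=\top$.

For the next step, consider a finite automaton whose states are the pairs $(a,U)$ with $U\subseteq V_a$. For each situation $p$, each family of sets $E_b\subseteq V_b$, and each agent $c$, it has a transition
$$(a,U)\xrightarrow{\ a;\chi?\ }\Big(c,\ \big\{s_c \mid s\in R_p\cap\textstyle\prod_bE_b,\ s_a\in U\big\}\Big).$$
Here $\chi$ is the Boolean combination of $p$ and the formulae $\delta^j_u$ which says that the situation is $p$ and that $D_j$ assigns $E_b$ to the current view of each $b$.

Let $\pi_v$ be a regular expression for the runs from $(a,\{v\})$ to a state with empty second component. Such a run can be followed from $w$ iff some walk from $[w]_a$ has no $D_j$-labeling that starts with $v$. So we take $\delta^{j+1}_v=\delta^j_v\wedge[\pi_v]\bot$. The task is defined by $\bigwedge_a\bigvee_{v\in V_a}\delta^k_v$. ⊠

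### 5.2 From Formulae to Sweeps

An arbitrary formula can also exploit the absence of paths. We remove this advantage by saturating a model with paths, in the spirit of the proofs of modal preservation theorems [25].

**Lemma 4.** *Every definable task is sweepable.*

*Proof.* Let $\varphi$ of depth $d$ define the task, and let all sets $D_{d+1}(x)$ of a model $M$ be nonempty. We show that $M$ is winnable.

For each view $x$ of $M$, we recursively define a tree-shaped model $U_i(x)$ with a homomorphism to $M$. Its root is a view over $x$. The tree $U_0(x)$ is the bare root. For $i>0$, we attach one *strand* to the root for each walk $x_0,w_1,\dots,w_n,x_n$ from $x$ and each sequence $i>l_1\ge\dots\ge l_n\ge0$:

- The strand has fresh copies $\hat w_1,\dots,\hat w_n$ of the states of the walk.
- State $\hat w_1$ has the root as its copy of $x_0$. State $\hat w_{m+1}$ shares with $\hat w_m$ the latter's copy of $x_m$. All other views are fresh.
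- State $\hat w_m$ and its fresh views have *level* $l_m$. A copy of $U_{l_m}(y)$ is attached at each of these views, where $y$ is the image of the view.

For each $v\in D_i(x)$, model $U_i(x)$ has a winning protocol with $v$ at the root. Indeed, give each strand a $D_{i-1}$-labeling that starts with $v$. Since $D_{i-1}(y)\subseteq D_{l_m}(y)$, the labeling extends to the attached trees by induction.

Let $N$ be the disjoint union of all $U_{d+1}(x)$. Let $M'$ be $M$ with $U_{d+1}(x)$ attached at each view $x$. Give level $d+1$ to the roots and to the states and views of $M$. Model $N$ is winnable, so $N\Vdash\varphi$. It suffices to prove $M'\Vdash\varphi$, for then $M'$ and its submodel $M$ are winnable.

Levels never increase away from the roots. For $j\le d+1$, call a state or a view *$j$-high* if its level is at least $j$. All views of a $j$-high state are $j$-high. A *$j$-pendant* is a state of level less than $j$ whose parent view is $j$-high, together with all its descendants. Isomorphisms of pendants must preserve levels and images in $M$.

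**Claim 1.** *Any two $j$-high views over the same view $x$ carry the same $j$-pendants, up to isomorphism.*

Such a view carries all strands of $U_j(x)$. Conversely, a $j$-pendant at this view starts with a state $\hat w_m$ of some strand. The part of that strand from $\hat w_m$ on is a copy of a strand of $U_j(x)$, and $\hat w_m$ has the same descendants in it. This proves the claim.

For states of $M'$ and $N$, write $z\approx_j z'$ if they have the same image in $M$ and either both are $j$-high or they correspond under an isomorphism of $j$-pendants. This relation is symmetric, and ${\approx_{j+1}}\subseteq{\approx_j}$.

**Claim 2.** *Let $j\le d$, let $z_0\approx_{j+1}z'_0$, and let $z_0\sim_{a_1}z_1\sim_{a_2}\dots\sim_{a_n}z_n$. Then there is a path $z'_0\sim_{a_1}z'_1\sim_{a_2}\dots\sim_{a_n}z'_n$ with $z_m\approx_j z'_m$ for all $m$.*

Until the path first uses a $(j+1)$-high view $y$, copy it by the pendant isomorphism. If $z_0$ is $(j+1)$-high, this initial part is empty. The view $y'$ that corresponds to $y$ is also $(j+1)$-high and has the same image.

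After this point, whenever the path enters a $j$-pendant, it either stays there or leaves through the view by which it entered. Deleting these excursions leaves a walk from $y$ through $j$-high states, or nothing. Match this walk with the strand at $y'$ that lies over its image and has all levels equal to $j$. The views of that strand are $j$-high, so Claim 1 lets us reinsert copies of the excursions. This proves the claim.

By Claim 2 and induction on $j$, states related by $\approx_j$ satisfy the same formulae of depth at most $j$. Each state of $M'$ is $\approx_d$-related to a state of $N$: a state outside $M$ to its own copy, and a state of $M$ to a one-state strand of level $d$. Hence $M'\Vdash\varphi$. ⊠

## 6 Necessity

**Lemma 5.** *Every sweepable task has width one.*

*Proof.* Let $M^\sharp$ have a state $(p,Q)$, in situation $p$, for each nonempty $Q\subseteq R_p$. Let $(p,Q)\sim_a(p',Q')$ if $pr_aQ=pr_aQ'$. Thus each view of $a$ is named by a subset $U$ of $V_a$.

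Any walk from this view can be labeled, starting with any $v\in U$, by taking a profile from $Q$ in each state $(p,Q)$. By induction, $U\subseteq D_j(U)$ for all $j$. So $M^\sharp$ has a winning protocol. Extended arbitrarily to the remaining subsets, it satisfies Definition 6. ⊠

**Lemma 6.** *Every sweepable core is Horn-free.*

*Proof.* Let $k$ be as in Definition 8. Take a complete binary tree of height $k+2$, whose leaves have height $0$.

We introduce symbols to name views. Below, $\alpha,\beta,\gamma$ are choices of a single agent. For a node $\nu$, let $\langle\nu;\alpha,\beta\rangle$ be

- the *constant* symbol $\langle\alpha\rangle$, if $\alpha=\beta$ or $\nu$ is a leaf,
- the constant symbol $\langle\beta\rangle$, if $\nu$ is the root,
- a new *binary* symbol otherwise.

For an inner node $\nu$ with left child $\lambda$ and right child $\mu$, put
$$\langle\nu;\alpha,\beta,\beta\rangle=\langle\nu;\alpha,\beta\rangle,\quad \langle\nu;\alpha,\beta,\alpha\rangle=\langle\lambda;\alpha,\beta\rangle,\quad \langle\nu;\alpha,\alpha,\beta\rangle=\langle\mu;\alpha,\beta\rangle .$$
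For distinct $\alpha,\beta,\gamma$, let $\langle\nu;\alpha,\beta,\gamma\rangle$ be a new *ternary* symbol. Model $M$ has a state $(\nu,p,s^1,s^2,s^3)$, in situation $p$, for each inner node $\nu$ and all $s^1,s^2,s^3\in R_p$. The view of $a$ in this state is $\langle\nu;s^1_a,s^2_a,s^3_a\rangle$.

We first show that $M$ is winnable. Call index $1$ *$j$-admissible* at $\nu$ if $\nu$ is not the root. Call indices $2$ and $3$ *$j$-admissible* at $\nu$ if its height is at least $j+2$. Define sets of choices $E_j$ as follows:

- $E_j\langle\alpha\rangle=\{\alpha\}$.
- For a binary symbol, $E_j\langle\nu;\alpha,\beta\rangle$ is $\{\alpha,\beta\}$ if the height of $\nu$ exceeds $j$, and $\{\alpha\}$ otherwise.
- For a ternary symbol, $E_j$ consists of the entries whose indices are $j$-admissible.

These sets decrease with $j$ and are nonempty for $j\le k$. If $i$ is $j$-admissible at $\nu$, then the profile $s^i$ respects $E_j$ in each state of node $\nu$.

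We prove $E_j\subseteq D_j$ for $j\le k$ by induction. Let $j<k$, and consider a walk and a starting choice in $E_{j+1}$. Cut the walk into blocks at its binary and constant views. All states of one block belong to the same node $\nu$. We label the blocks in order. In each block we use $s^i$ throughout, for a $j$-admissible index $i$ that matches the entry choice and gives an exit choice in $E_{j+1}$. No condition is needed at the exit if the walk ends in a ternary view.

If some $(j+1)$-admissible index matches the entry choice, we use it. By the definition of $E_{j+1}$, this can fail only when $\nu$ has height $j+2$ and the block is entered through a binary view $\langle\nu;\alpha,\beta\rangle$ with choice $\beta$. In that case use $i=3$ if the exit is a binary view of the left child, and $i=2$ otherwise. This completes the induction. So $M$ has a winning protocol $h$.

Extend $h$ arbitrarily to the unused symbols. For each inner node, $t_\nu(\alpha,\beta,\gamma)=h\langle\nu;\alpha,\beta,\gamma\rangle$ is a polymorphism. All of them have the same diagonal $\alpha\mapsto h\langle\alpha\rangle$. Composing $h$ with its inverse, we may assume that they are operations.

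The operation $h\langle\nu;\alpha,\beta\rangle$ is the first projection at the leaves. By Definition 7 and induction on height, it is in $\Gamma$ at every node. At the root it is the second projection. ⊠

## 7 Sufficiency

Fix a Horn-free core of width one. The maps $v\mapsto f_a(\{v\})$ form a unary polymorphism. Composing with its inverse, we may assume that $f_a(\{v\})=v$. Then
$$f(\alpha_1,\dots,\alpha_n)=f_a(\{\alpha_1,\dots,\alpha_n\})$$
is an operation for every $n$, and its value depends only on the set of its arguments.

Operations act coordinatewise on finite products of the sets $V_a$. A subset of such a product is *closed* if it is closed under all operations. Singletons and the sets $R_p$ are closed. So are products, intersections, and projections of closed sets. A *domain* is a nonempty closed subset of some $V_a$.

### 7.1 Networks and Rank

A *network* consists of variables $x$, each with a domain $A_x$, and constraints. A constraint requires a nonempty finite tuple of variables, possibly with repetitions, to belong to a closed relation. There is no bound on arity. A *solution* respects all domains and constraints. Every model is a network: its views are the variables and its states are the constraints.

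A *tree over* a network is a finite bipartite tree whose nodes are labeled by variables and constraints. Each constraint node has one neighbor for each position of its tuple, labeled by the variable in that position. Such a tree is itself a network. Nodes with the same label have the same domain but may take different values.

**Lemma 7** (cf. [12, 14]). *If every tree over a network has a solution, then so does the network.*

*Proof.* Let $B_x$ be the intersection, over all trees with a root labeled $x$, of the sets of root values of their solutions. Finitely many trees suffice for this intersection, and they can be glued at their roots. So a single tree $\theta_x$ has root set $B_x$, which is therefore a domain.

Attach the trees $\theta_x$ to one constraint node. By the definition of the sets $B_x$, the tuples of this constraint that lie within these sets project onto each of them. Applying $f$ to all these tuples shows that $x\mapsto f(B_x)$ satisfies the constraint. ⊠

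**Definition 9.** A rooted finite tree has *rank at most* $k\ge1$ if deleting some path that starts at the root leaves only rooted trees of rank at most $k-1$. No tree has rank $0$. The rank of an unrooted tree is its maximal rank over all choices of the root.

This is the Strahler number, and it is an upper bound on pathwidth.

**Lemma 8.**

1. *Taking subtrees and contracting edges do not increase rank. Moving the root increases it by at most one.*
2. *Let a tree be partitioned into subtrees of rank at most $c$, and let contracting them give a tree of rank at most $k$. Then the tree has rank at most $k(c+1)$.*

*Proof.* The statement about subtrees and contractions follows by induction on rank, using the restriction or the image of the deleted path. To move the root, first delete the path from the new root to the old one.

For item 2, observe the following. If a subtree $U$ containing the root has rank at most $c_1$, and the rooted trees outside $U$ have rank at most $c_2$, then the whole tree has rank at most $c_1+c_2$. To see this, delete the path of $U$ and use induction on $c_1$.

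Now fix a root and use induction on $k$. Let $U$ be the union of the parts along the path deleted from the contracted tree. Some path from the root meets all these parts, and deleting it from $U$ leaves only subtrees of single parts. So $U$ has rank at most $c+1$. The rooted trees outside $U$ have rank at most $(k-1)(c+1)$. ⊠

A network is *$k$-consistent* if every tree of rank at most $k$ over it has a solution. The goal of Sections 7.2–7.5 is the following theorem.

**Theorem 3.** *For a Horn-free core of width one, there is $K$ such that every $K$-consistent network has a solution.*

### 7.2 An Absorbing Operation

Let $B$ be a closed set and $g\in B$. A *$g$-operation* is a map $(\beta_1,\dots,\beta_m)\mapsto t(g,\beta_1,\dots,\beta_m)$ on $B$, where $t$ is an operation. These maps are closed under composition and preserve every closed subset that contains $g$. The use of a minimal idempotent map in the next proof is borrowed from tame congruence theory [17].

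**Lemma 9.** *If $F$ is a closed proper subset of $B$ and $g\in F$, then there are a $g$-operation $o$ and an element $u\in B\setminus F$ such that $o(u,\dots,u)=u$ and*
$$o(g,\dots,g,\beta,g,\dots,g)\in F$$
*for each $\beta\in B$ in each position.*

*Proof.* Choose a unary $g$-operation $e$ such that $e\circ e=e$ and $e(B)\not\subseteq F$, with $U=e(B)$ of minimal size. The identity shows that one exists. Since $g\in U$, the set $U$ has at least two elements. Call a unary $g$-operation $t$ *strong* if $e\circ t$ permutes $U$.

Consider the binary operations $t$ for which $t(g,\cdot)$ is not strong. They include the first projection but not the second. Since the core is Horn-free, they are not closed under item 2 of Definition 7. Hence there is a binary $g$-operation $q$ such that $q(\beta,\beta)$ is strong while $q(\beta,g)$ and $q(g,\beta)$ are not.

Replace $q(\beta,\gamma)$ with $e(q(e(\beta),e(\gamma)))$. Now $\delta(\beta)=q(\beta,\beta)$ permutes $U$, while $\lambda(\beta)=q(\beta,g)$ and $\rho(\beta)=q(g,\beta)$ map $B$ onto proper subsets of $U$.

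By the minimality of $U$, each idempotent composition of $\lambda$'s and $\rho$'s has its image in $F$. By Ramsey's theorem, every sufficiently long product in a finite semigroup has a block of consecutive factors whose product is idempotent. Since $\lambda$ and $\rho$ preserve $F$, all their sufficiently long compositions map $B$ into $F$.

Let $d$ be a sufficiently large multiple of $|U|!$, and let $o$ be the composition of copies of $q$ along a complete binary tree of height $d$. If all arguments of $o$ but one equal $g$, then $o$ is a composition of $d$ maps $\lambda$ and $\rho$. Its diagonal is $\delta^d$, which is the identity on $U$. Take any $u\in U\setminus F$. ⊠

### 7.3 Gates

A *sort* is a pair $\tau=(A_\tau,g_\tau)$ of a domain and one of its elements. There are finitely many sorts. Let $B=\prod_\tau A_\tau$ and $\bar g=(g_\tau)_\tau$. For each closed proper subset $F$ of $B$ that contains $\bar g$, fix a $\bar g$-operation and an element as in Lemma 9. Let $\kappa\ge1$ bound the arities of these finitely many $\bar g$-operations.

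**Definition 10.** A *gate* with output sort $\tau_0$ and input sorts $\tau_1,\dots,\tau_m$, where $m\ge0$, is a closed relation $Q\subseteq A_{\tau_0}\times\dots\times A_{\tau_m}$ such that

1. $(g_{\tau_0},\dots,g_{\tau_m})\in Q$,
2. for each $u\in A_{\tau_0}$ and each set $Y$ of at most $\kappa$ inputs, there is $q\in Q$ with $q_0=u$ and $q_j=g_{\tau_j}$ for all $j\in Y$.

Thus a few inputs fixed at their distinguished elements do not restrict the output, although many might. We show that such a restriction cannot survive many layers of gates.

If $\Phi$ assigns a subset of $A_\tau$ to each sort $\tau$, let
$$Q[\Phi]=\{q_0\mid q\in Q\text{ and } q_j\in\Phi(\tau_j)\text{ for all }j\ge1\}.$$
Let $\Phi_0(\tau)=\{g_\tau\}$, and let $\Phi_{d+1}(\tau)$ be the intersection of the sets $Q[\Phi_d]$ over all gates $Q$ with output sort $\tau$. The set $A_\tau$ itself is one such gate, with no inputs.

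**Lemma 10.** *There is $d_0$ such that $\Phi_{d_0}(\tau)=A_\tau$ for every sort $\tau$.*

*Proof.* The sets $\Phi_d(\tau)$ are closed. By item 1 of Definition 10 and induction, they increase with $d$. So they stabilize at some $\Phi=\Phi_{d_0}$.

Gluing finitely many gates at their outputs, with the inputs kept disjoint, gives a gate. Hence for each sort $\tau$ there is a single gate $Q_\tau$ such that
$$Q_\tau[\Phi]=\Phi(\tau).\tag{1}$$

Suppose that $F=\prod_\tau\Phi(\tau)$ is a proper subset of $B$. Let $o$ and $\bar u$ be the $\bar g$-operation and the element fixed for $F$. The map $o$ acts on each $A_\tau$ as a $g_\tau$-operation. It preserves each set $\Phi(\tau)$. By item 1 of Definition 10, it also preserves each gate.

**Claim 3.** *For all $d$ and $\tau$, if all arguments of $o$ but one lie in $\Phi_d(\tau)$ and the remaining one lies in $A_\tau$, then the value lies in $\Phi(\tau)$.*

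For $d=0$ this is Lemma 9. For $d+1$, extend each argument from $\Phi_{d+1}(\tau)$ to a tuple of $Q_\tau$ whose inputs lie in $\Phi_d$. Extend the remaining argument to any tuple of $Q_\tau$, using item 2 of Definition 10. Apply $o$ to these tuples. By the induction hypothesis, the inputs of the resulting tuple lie in $\Phi$. By (1), its output lies in $\Phi(\tau)$. This proves the claim.

We finish with an induction in the style of Baker and Pixley [2]. Choose $\tau$ such that $u=\bar u_\tau\notin\Phi(\tau)$. We show that for every set $Y$ of inputs of $Q_\tau$, some tuple of $Q_\tau$ has output $u$ and has its inputs from $Y$ in $\Phi$.

For $|Y|\le\kappa$, use Definition 10. Otherwise, pick distinct $j_1,\dots,j_m\in Y$, where $m$ is the arity of $o$. Apply $o$ to the tuples obtained for the sets $Y\setminus\{j_i\}$. The output is $o(u,\dots,u)=u$. At each input from $Y$, at most one argument lies outside $\Phi$, so Claim 3 with $d=d_0$ applies.

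Taking $Y$ to be the set of all inputs gives $u\in Q_\tau[\Phi]$, which contradicts (1). ⊠

### 7.4 Freezing

We prove Theorem 3 by induction on a bound $n$ on the sizes of the domains in the network, obtaining a constant $K_n$ for each $n$. We can take $K_1=2$, because a *star*, that is, one constraint node with its neighbors, has rank at most $2$.

Let $n\ge2$ and suppose that $K_{n-1}$ exists. In this section and the next, networks have domains of size at most $n$. Put $r=\kappa+4$.

A variable $x$ of a network $I$ is *small* if some tree $\theta_x$ over $I$ of rank at most $r$ has a node labeled $x$ that takes fewer than $n$ values in the solutions of $\theta_x$. If $g$ assigns to some variables elements of their domains, let $I[g]$ be the network in which each of these variables $x$ has domain $\{g(x)\}$.

**Lemma 11.** *For each $c$ there is $c'$ such that every $c'$-consistent network $I$ has an assignment $g$ to all its small variables for which $I[g]$ is $c$-consistent.*

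*Proof.* Let $c'=K_{n-1}(\max\{c,r\}+1)$. Define a network $J$ on the small variables. The domain of $x$ is the set of values of the distinguished node of $\theta_x$. It is nonempty, closed, and of size less than $n$.

Each tree $\sigma$ over $I$ of rank at most $c$ that has nodes labeled by small variables contributes one constraint to $J$. Its relation is the projection of the solutions of $\sigma$ onto these nodes.

Take a tree over $J$ of rank at most $K_{n-1}$. Replace each variable node by its tree $\theta_x$ and each constraint node by its tree $\sigma$. Let each old edge join the distinguished node of $\theta_x$ to the corresponding node of $\sigma$, and contract these edges. By Lemma 8, the result is a tree over $I$ of rank at most $c'$. It has a solution, which gives a solution of the original tree.

So $J$ is $K_{n-1}$-consistent and has a solution $g$. By the choice of the constraints of $J$, network $I[g]$ is $c$-consistent. ⊠

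### 7.5 Layers

*Proof of Theorem 3.* Let $N=2d_0$. Choose $K_n$ so large that $N$ successive applications of Lemma 11 to a $K_n$-consistent network leave an $r$-consistent network.

Let $I$ be $K_n$-consistent. Every tree over $I$ is $K_n$-consistent too, so by Lemma 7 we may assume that $I$ is a finite tree.

Apply Lemma 11 $N$ times. Let $X_i$ be the set of variables assigned in round $i$, and let $X_0=\varnothing$. An assigned variable stays small and keeps its value. So $X_0\subseteq X_1\subseteq\dots\subseteq X_N$, and we obtain a single assignment $g$ on $X_N$ with two properties.

**(A)** Every subtree of $I$ of rank at most $r$ has a solution that agrees with $g$ on $X_N$.

**(B)** If $i<N$, $x\notin X_{i+1}$, and $u\in A_x$, then every subtree of rank at most $r$ that contains $x$ has a solution that gives $u$ to $x$ and agrees with $g$ on $X_i$.

Here a subtree contains all neighbors of its constraint nodes, and $A_x$ is the original domain. Property (B) says that $x$ was not small in round $i+1$.

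Root $I$ at a variable. Say that a variable *accepts* a value if the tree formed by this variable and its descendants has a solution that gives it this value. We prove, from the leaves up, that

> each $x\in X_N$ accepts $g(x)$, and each $x\notin X_N$ accepts every element of $A_x$.

At the root, this gives a solution of $I$.

If $x\in X_N$, apply (A) to the star of each constraint just below $x$. The other variables of the star accept the resulting values by the induction hypothesis.

Let $x\notin X_N$. By the induction hypothesis, its proper descendants outside $X_N$ accept every value, so we may delete everything below them. In the remaining tree rooted at $x$, all variables lie in $X_N$ except for the root and some leaves. From now on, acceptance refers to this tree.

The union of the stars at $x$ has rank at most $4$. Apply (A) to this union and to each other star. These pieces overlap only in $X_N$, so $g$ extends to a solution of the whole tree. We denote it by $g$ as well. Give each variable $y$ the sort $\tau_y=(A_y,g(y))$.

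**Claim 4.** *For $d\le d_0$, each variable $y\notin X_{2d}$ accepts every element of $\Phi_d(\tau_y)$.*

For $d=0$ this holds because $g$ is a solution. Let $d<d_0$ and $y\notin X_{2d+2}$. Let $H$ be the subtree obtained by descending from $y$ and stopping at each variable of $X_{2d+1}$. Call the leaves of $H$ that lie in $X_{2d+1}\setminus X_{2d}$ *inputs*.

Take the solutions of $H$ that agree with $g$ on $X_{2d}$, and let $Q$ be their projection onto $y$ and the inputs. This relation is closed and contains the tuple given by $g$.

To see that $Q$ is a gate, take $u\in A_y$ and at most $\kappa$ inputs. Consider $y$ together with the stars of the constraints on the paths from $y$ to these inputs. This subtree has rank at most $\kappa+2$. By (B) with $i=2d+1$, it has a solution that gives $u$ to $y$ and agrees with $g$ on $X_{2d+1}$.

Extend this solution down $H$, one constraint at a time. Each remaining constraint hangs below a variable outside $X_{2d+1}$. By (B) with $i=2d$, any value of that variable extends to the star of the constraint in agreement with $g$ on $X_{2d}$. So $Q$ is a gate.

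Now let $u\in\Phi_{d+1}(\tau_y)\subseteq Q[\Phi_d]$. Then $H$ has a solution that gives $u$ to $y$, agrees with $g$ on $X_{2d}$, and gives each input $z$ a value in $\Phi_d(\tau_z)$. The inputs accept these values by the induction hypothesis. The leaves in $X_{2d}$ accept theirs because $g$ is a solution. So $y$ accepts $u$, which proves the claim.

By Claim 4 with $d=d_0$ and Lemma 10, variable $x$ accepts every element of $A_x$. This completes both inductions. Take $K=K_n$ for $n=\max_a|V_a|$. ⊠

### 7.6 Sufficiency: the Final Step

**Lemma 12.** *Every Horn-free core of width one is sweepable.*

*Proof.* Consider a rooted tree of rank at most $k$ over a model, with its root labeled by a view $x$. We show by induction on $k$ that each $v\in D_k(x)$ extends to a solution.

The path from Definition 9 determines a walk from $x$. If the path ends in a state, we let the walk return to the preceding view. If the path is just the root, nothing needs labeling. A $D_{k-1}$-labeling that starts with $v$ assigns values from $D_{k-1}$ to all neighbors of the states on the path.

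Each remaining rooted tree starts either at one of these neighbors or at a state below a view of the path. In the latter case, adding that view as the root keeps the rank at most $k-1$. So the induction hypothesis applies to all remaining trees.

Thus a model in which all sets $D_K(x)$ are nonempty is $K$-consistent. It is winnable by Theorem 3. ⊠

Theorem 1 now follows. Conditions 1, 2, and 3 are equivalent by Lemma 1. Condition 1 implies condition 4 by Lemmas 4, 5, and 6. Condition 4 implies condition 1 by Lemmas 12 and 3.

## 8 Beyond Definability

We now show that a width-one core that fails the second test encodes Horn clauses. It is convenient to index the arguments of an operation $t$ by a finite set $J$. For a map $\rho:J\to J'$, the *minor* $t^\rho$ is given by $t^\rho(\alpha)=t(\alpha\circ\rho)$.

**Lemma 13.** *If a core has width one and is not Horn-free, then one can assign to each operation $t$ a nonempty set $\xi(t)$ of its arguments so that $\xi(t^\rho)=\rho(\xi(t))$ for all minors.*

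*Proof.* Normalize $f$ as at the start of Section 7. Regard binary operations as elements of a product of the sets $V_a$, so that operations act on them by composition. Let $\langle g,u\rangle$ be the least closed set that contains $g$ and $u$. A *polynomial* of this set is an operation with some arguments fixed to its elements.

Call $(g,u)$ a *cut* if $g\in\Gamma$, $u\notin\Gamma$, and every binary polynomial $q$ of $\langle g,u\rangle$ satisfies
$$q(u,g)\in\Gamma\ \text{ and }\ q(g,u)\in\Gamma\quad\Longrightarrow\quad q(u,u)\in\Gamma.\tag{2}$$

A cut exists. Let $g$ be the first projection and let $u$ be the binary operation $f$. Then $u\notin\Gamma$, since otherwise Definition 7 with $t(\alpha,\beta,\gamma)=f(\beta,\gamma)$ would put the second projection in $\Gamma$. Each binary polynomial of $\langle g,u\rangle$ has the form $o(g,u,\cdot,\cdot)$ for an operation $o$. So (2) follows from Definition 7 with
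$$t(\alpha,\beta,\gamma)=o\big(\alpha,\,f(\alpha,\beta,\gamma),\,f(\alpha,\beta),\,f(\alpha,\gamma)\big).$$

Choose a cut $(g,u)$ for which $B=\langle g,u\rangle$ is minimal, and let $\Pi=(B\cap\Gamma)\times(B\setminus\Gamma)$. If a unary polynomial $e$ of $B$ sends a cut in $\Pi$ to a pair in $\Pi$, then that pair is a cut, as one sees by applying (2) to $q(e(\cdot),e(\cdot))$. By minimality, that pair generates $B$.

Let $(g',u')\in\Pi$, and write $u'=t(g,u)$. The polynomial $t(g,\cdot)$ sends $(g,u)$ to $(g,u')$, which therefore generates $B$. Write $g'=t'(g,u')$. Then $t'(\cdot,u')$ sends $(g,u')$ to $(g',u')$. So every pair in $\Pi$ is a cut that generates $B$. By the same argument, any pair in $\Pi$ can be sent to any other by a unary polynomial.

**Claim 5.** *For each unary polynomial $e$ of $B$, if $e(u)\in\Gamma$, then $e(g)\in\Gamma$.*

Suppose otherwise. Composing $e$ with a polynomial that sends $(e(u),e(g))$ to $(g,u)$ gives a polynomial $\eta$ that swaps $g$ and $u$. By (2), we have $f(g,u)\notin\Gamma$. So some polynomial $e'$ sends $(g,f(g,u))$ to $(g,u)$. Put
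$$q(\beta,\gamma)=\eta\big(e'(f(g,\eta(\beta),\eta(\gamma)))\big).$$
Then $q(u,g)=q(g,u)=g$ and $q(u,u)=u$, contrary to (2). This proves the claim.

Let $t$ be an operation with argument set $J$. Call $Y\subseteq J$ *good* if $t$ takes a value in $\Gamma$ when its arguments in $Y$ equal $u$ and the others equal $g$. The empty set is good and $J$ is not. Good sets are closed under subsets by Claim 5, and under disjoint unions by (2). So they are exactly the sets disjoint from some nonempty set $\xi(t)$. A set is good for $t^\rho$ iff its preimage under $\rho$ is good for $t$. Hence $\xi(t^\rho)=\rho(\xi(t))$. ⊠

*Proof of Theorem 2.* Compute a core and apply the two tests. The three cases of the theorem exclude each other, because both logics are invariant under bisimulation.

*Both tests succeed.* The task is definable by Theorem 1. A fixed formula of PDL is evaluated by a fixed number of nested reachability tests. This can be done in NL, which is closed under complement.

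*The core has width one but is not Horn-free.* For choices $v\in V_a$, consider the greatest solution of the equations
$$Z_v=\mathsf K_a\bigvee_{p\in P}\ \bigvee_{s\in R_p,\ s_a=v}\Big(p\wedge\bigwedge_bZ_{s_b}\Big).$$
It is definable in the $\mu$-calculus. For a view $x$, let $B_x$ be the set of choices $v$ of its owner for which $Z_v$ holds on $x$. Every winning protocol has $h(x)\in B_x$.

Conversely, suppose that all sets $B_x$ are nonempty. In each state, the winning profiles that lie within these sets project onto each of them. So $x\mapsto f(B_x)$ wins. Therefore $\bigwedge_a\bigvee_{v\in V_a}Z_v$ defines the task, and winnability is in P. The task is not definable in epistemic PDL by Theorem 1.

For hardness we use the standard reduction associated with a minor-preserving map [3]. Extend $\xi$ to all polymorphisms by first composing each with the inverse of its diagonal. The extension still commutes with minors.

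Take a Horn formula with at most three literals per clause. For a clause $c$, let $J_c$ be the set of its satisfying assignments. For a variable $z$ of $c$, let $\rho_{c,z}:J_c\to\{0,1\}$ return the value of $z$.

Form a model with a state $(c,p,(s^j)_{j\in J_c})$, in situation $p$, for each clause $c$ and each family of profiles $s^j\in R_p$. Name its $a$-view $(c,(s^j_a)_{j\in J_c})$. Whenever clauses $c$ and $c'$ share a variable $z$, identify $(c,\alpha\circ\rho_{c,z})$ with $(c',\alpha\circ\rho_{c',z})$ for each $\alpha\in V_a^{\{0,1\}}$. The model can be built in logarithmic space, because undirected connectivity can be decided in logarithmic space.

This model is winnable iff there are polymorphisms $t_c$, with argument sets $J_c$, whose minors agree at each shared variable. A satisfying assignment provides projections with this property. Conversely, given such $t_c$, the nonempty sets $\xi(t_c)\subseteq J_c$ have equal projections at shared variables. Their coordinatewise minima form a satisfying assignment, since Horn clauses are preserved by minima.

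*The core does not have width one.* Then the model $M^\sharp$ from the proof of Lemma 5 is not winnable. Let $M^\flat$ have a state $(p,Q,s)$, in situation $p$, whenever $s\in Q\subseteq R_p$. Two such states are related by $\sim_a$ if they agree on both $pr_aQ$ and $s_a$. The protocol that plays $s_a$ wins in $M^\flat$. Forgetting $s$ is a bounded morphism from $M^\flat$ onto $M^\sharp$, and its graph is the required bisimulation. ⊠

The proofs of Theorem 3 and Lemma 13 use only the operations of the core. They apply without change to the idempotent polymorphisms of a finite relational core. This gives a criterion for the class studied in [8].

**Corollary 1.** *A finite relational structure of finite signature has an obstruction set consisting of trees of bounded pathwidth iff it has both tree duality and bounded pathwidth duality. This property is decidable.*

*Proof.* One direction is immediate. For the other, pass to the core, and recall that tree duality is equivalent to width one [14].

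If a width-one core is not Horn-free, then Lemma 13 gives a minor-preserving map from its polymorphisms to those of Horn-3SAT. So it primitively positively constructs Horn-3SAT [5]. Such constructions preserve bounded pathwidth duality [20], which Horn-3SAT does not have [1, 10].

If a width-one core is Horn-free, then its unsatisfiable trees of rank at most $K$ form an obstruction set by Theorem 3. So the property holds exactly when the core passes both tests. ⊠

## 9 Conclusion

For finite one-step tasks, two finite tests determine whether know-how without communication reduces to regular forms of common knowledge. When it does, the same language also tells each agent what to do. When it does not, adding distributed knowledge to the language does not help. Unless NL equals P, epistemic PDL defines exactly the bisimulation-invariant tasks whose winnability is in NL.

The results quantify over all epistemic models. A task may become definable on the models generated by a particular communication medium, and multi-step goals are not covered. It would also be useful to know how the least depth of a defining formula grows with the size of the task, and whether the two tests can be carried out as efficiently as the test for first-order definability in [21].
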